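# Identifying Quantile Granger Causality without a Model for Regime Timing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a linear quantile regression whose coefficient functions all switch between finitely many hidden regimes. The regime may depend on time, on the regressors and on the past in an unknown way, but not on the current shock. We assume continuously distributed regressors, coefficients with an exponential moment, and a condition that excludes polynomial pieces in the conditional distributions. We then show that the pooled distribution of the data identifies whether any regime is Granger causal. If the coefficient curves are disjoint, it also identifies the number of regimes, the curves and their probabilities. No finite number of moments can replace the tail condition. Given bounds on the number of regimes and on the tails, we obtain a consistent test of non-causality whose level holds in every finite sample. For a known number of smooth, bounded, disjoint curves and bounded regressors that satisfy an equidistribution condition, we construct finite-sample confidence sets with root-$n$ radius and an asymptotically Gaussian estimator.

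## 1 Introduction

A series causes another in the sense of Granger (1969) if it improves its prediction. Quantile regression makes it possible to examine this property throughout the conditional distribution (Koenker and Machado, 1999; Chuang et al., 2009). It has long been understood, however, that instability distorts such an analysis (Lütkepohl, 1989). Effects of opposite sign in different periods can cancel. Conversely, two unrelated series that change regime together appear to predict each other.

Mayer, Wied and Troster (2024) address the first problem. Building on Rossi (2005) and Qu (2008), they test jointly for non-causality and for constancy of the quantile coefficients. They also ask in which regimes causality holds. Their procedure dates breaks along the lines of Oka and Qu (2011) and then tests on each segment, under the conjecture that the dating error is negligible. The coefficients of the controls and the second moments of the regressors are assumed stable. Other authors specify a Markov chain (Psaradakis et al., 2005) or a threshold rule (Galvao et al., 2011) for the regime.

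Each of these methods learns about the regimes through an assumption on when they occur. This paper shows that, for finitely many light-tailed regimes, no model of the timing is needed. This is surprising, because the regime is then an unobserved confounder. The pooled conditional distribution is a mixture whose weights are arbitrary functions of the regressors and whose components are infinite-dimensional. There is no instrument, repeated measurement or large-support condition.

The closest result we know is due to Kitamura and Laage (2018). They identify nonparametric switching regressions, including a case with unrestricted weights, and give an estimator with a polynomial rate. Their regression functions may be nonlinear, but within a regime the identifying covariate only shifts the error distribution. This excludes effects that differ across quantiles, which are the object of interest here. Hunter and Young (2012), Ma et al. (2021) and Aragam and Yang (2023) also treat shift models, with constant weights. Wu and Yao (2016) introduced mixtures of quantile regressions with constant weights. Flexible weights have also been combined with Gaussian components (Huang et al., 2013) and with exclusion restrictions (Henry et al., 2014). To our knowledge, identification with both unrestricted weights and unknown quantile coefficient functions is new.

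The idea is as follows. Within a regime, conditional moments are polynomials in the regressors, a fact familiar from random coefficient models (Beran and Hall, 1992). Hence, if two mixtures coincide, the resulting linear relation between their components can be rewritten with polynomial weights, however rough the actual weights are. After a Fourier transform, these polynomials become differential operators on the space of coefficients. Differential operators act locally, and each regime lives on a curve, so the curves can be examined one at a time. This gives the main result, Proposition 1. Applied to perturbations of the curves, the same argument gives the invertibility needed for root-$n$ estimation.

Section 2 sets out the model. Section 3 contains the identification result and shows that its tail and shape conditions cannot be dropped. Section 4 treats testing, estimation and dating, and Section 5 concludes. Proofs are in the appendix.

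We use the following notation. The Euclidean norm is $|\cdot|$, a dot denotes a derivative in the quantile level, and "$\Rightarrow$" denotes weak convergence. For a measure $\mu$ on $\mathbb R^m$, $\hat\mu(u)=\int e^{\mathrm i u'v}\mu(dv)$, and $\mu^x$ is the image of $\mu$ under the projection $v\mapsto x'v$. The letter $c$ denotes a positive constant that may change between appearances.

## 2 Granger Causality

Let $x_i=(z_i',w_i')'\in\mathbb R^m$. The vector $z_i$ holds the suspected causes. The vector $w_i$ holds controls, such as lags of $y_i$, and its last entry is one. The regressors take values in a relatively open subset $\mathcal X$ of the hyperplane $\mathbb A=\{x\in\mathbb R^m:x_m=1\}$. This subset may be arbitrarily small.

A *regime* is a continuous map $b:(0,1)\to\mathbb R^m$ such that $\tau\mapsto x'b(\tau)$ is strictly increasing for every $x\in\mathcal X$. We write $F_b(\cdot|x)$ for the distribution function with these quantiles. We write $\mu_b$ for the law of $b(U)$, where $U$ is standard uniform. The support $C_b$ of $\mu_b$ is the *curve* of the regime. The data satisfy

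$$
y_i=x_i'\beta_{s_i}(U_i),\qquad \beta_k(\tau)=(\gamma_k(\tau)',\alpha_k(\tau)')',\qquad s_i\in\{1,\dots,K\}, \tag{1}
$$

where $\beta_1,\dots,\beta_K$ are unknown regimes and $s_i$ is not observed. We abbreviate $F_{\beta_k},\mu_{\beta_k},C_{\beta_k}$ to $F_k,\mu_k,C_k$.

**Assumption A.**

**A.1** There is a filtration $(\mathcal F_i)$ such that $(x_i,s_i)$ is $\mathcal F_{i-1}$-measurable, while $U_i$ is $\mathcal F_i$-measurable, standard uniform and independent of $\mathcal F_{i-1}$.

**A.2** The measures $P_{n,k}=n^{-1}\sum_{i\le n}1\{s_i=k\}\delta_{x_i}$ converge weakly, in probability, to non-random, non-zero measures $P_k$ with Lebesgue densities $p_k$ on $\mathcal X$.

Assumption A.1 gives $y_i$ the conditional quantiles $x_i'\beta_{s_i}(\tau)$. It admits any number of breaks, Markov switching, threshold rules and any combination of these. Assumption A.2 says that each regime occupies a positive share of the sample and that the non-constant regressors are jointly continuous. Stationarity is not required.

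The hypothesis of non-causality is

$$
H_0:\quad \gamma_k(\tau)=0\ \text{ for all } k \text{ and all }\tau\in(0,1).
$$

As in Mayer et al. (2024), this concerns the coefficients in force at each date. It is therefore non-causality given the regime. Dependence between $z_i$ and $s_i$ is allowed under $H_0$, whichever of the two drives the other.

Put $P=\sum_kP_k$ and $\pi_k=p_k/\sum_lp_l$. In the limit, the pooled sample has regressor law $P$ and conditional distribution

$$
F(y|x)=\sum_{k=1}^K\pi_k(x)F_k(y|x). \tag{2}
$$

Under $H_0$, the function $F(y|x)$ will typically depend on $z$ through the weights. Such dependence is therefore no evidence against $H_0$.

## 3 Identifying Regimes of Granger Causality

Fix an absolutely continuous law $P$ on $\mathcal X$. A *model* is a finite list of regimes with measurable weights $\pi_k\ge0$ that sum to one, none of which vanishes $P$-almost everywhere. Two models are *equivalent* if they produce the same distribution (2) for $P$-almost every $x$.

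**Assumption B.** For some $\epsilon>0$ and all $k$, $\int_0^1\exp(\epsilon|\beta_k(\tau)|)\,d\tau<\infty$.

**Assumption C.** The following holds for $P$-almost every $x$. Let the curves $C_k$, $k\in S$, have a common point, and let $\sum_{k\in S}\pi_k(x)>0$. Then $\sum_{k\in S}\pi_k(x)F_k(\cdot|x)$ is not a polynomial on any open interval that lies in the supports of all $F_k(\cdot|x)$, $k\in S$.

For disjoint curves, Assumption C only requires that no $F_k(\cdot|x)$ has a polynomial piece within its support.

Call a regime $b$ *analytic* if $b$ is real-analytic and if, for all $x\in\mathcal X$, $x'\dot b>0$ and $x'b$ maps $(0,1)$ onto $\mathbb R$. Location-scale models with Gaussian or logistic errors are examples. Analytic regimes always satisfy Assumption C, because a bounded non-constant analytic function on $\mathbb R$ has no polynomial piece.

**Proposition 1.** *Let a model satisfy Assumptions B and C. Let $\tilde\mu_1,\dots,\tilde\mu_{\tilde K}$ be any finite number of probability laws on $\mathbb R^m$, each with an exponential moment. Let $\tilde\pi_j$ be any real functions such that*

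$$
\sum_{k=1}^K\pi_k(x)\,\mu_k^x=\sum_{j=1}^{\tilde K}\tilde\pi_j(x)\,\tilde\mu_j^x\qquad\text{for $P$-almost every }x. \tag{3}
$$

*(i) Every curve $C_k$ is contained in $\bigcup_j\operatorname{supp}\tilde\mu_j$.*

*(ii) If all $\mu_k$ and $\tilde\mu_j$ are laws of analytic regimes, then $\sum_k\pi_k(x)\mu_k=\sum_j\tilde\pi_j(x)\tilde\mu_j$ for $P$-almost every $x$.*

*(iii) Suppose that the $C_k$ are pairwise disjoint, and that the $\tilde\mu_j$ are laws of regimes $\tilde\beta_j$ with pairwise disjoint curves. Then $\tilde K\ge K$. After relabelling, $\tilde\beta_k=\beta_k$ and $\tilde\pi_k=\pi_k$ for $k\le K$, and $\tilde\pi_j=0$ for $j>K$. The equalities of weights hold $P$-almost everywhere.*

In part (i), the rival explanation may use more regimes, negative weights and general random coefficients. It must still contain every coefficient vector of the true model. In part (ii), curves may cross or coincide. They coincide, for instance, when two location regimes differ only in their intercept or error variance.

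**Corollary 1.** *Among models satisfying Assumptions B and C, equivalent models have the same set $\bigcup_kC_k$. In particular, either both satisfy $H_0$ or neither does. If their regimes are analytic, they also have the same joint law of the regressors and the coefficient vector $\beta_s(U)$.*

Within this class, then, hidden regimes can neither create nor conceal Granger causality. In the analytic case, the average effect $\mathsf E\,\gamma_s(U)$ and the share $\mathsf P(\gamma_s(U)\ne0)$ of causal dates are identified as well.

Tail conditions are known to matter for random coefficients when regressors have limited variation (Gaillac and Gautier, 2021). Here no polynomial moment is enough, even with two regimes.

**Proposition 2.** *Let $x=(z,1)'$.*

*(i) For every integer $r\ge1$ there are $z_0>0$ and two equivalent models on $\{|z|<z_0\}$, with analytic regimes and finite $r$-th coefficient moments, such that the first has two causal regimes and the second satisfies $H_0$.*

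*(ii) There is a model with two bounded causal regimes, violating Assumption C, that is equivalent to a single non-causal regime.*

## 4 Test Statistics

### 4.1 Granger Causality in Some Regime

Fix a bound $\bar K$ on the number of regimes and a constant $L>1$. Let $\mathcal M$ be the set of probability laws $\mu$ on the subspace $\{\gamma=0\}$ of $\mathbb R^m$ with $\int e^{|v|/L}\mu(dv)\le L$. Let $W$ be the standard Gaussian measure on $\mathbb R^{m+1}$. Define

$$
\mathsf{CF}_n=\inf\int\Big|\frac1{\sqrt n}\sum_{i=1}^ne^{\mathrm iu'x_i}\Big(e^{\mathrm ity_i}-\sum_{j=1}^{\bar K}\omega_{ij}\,\hat\nu_j(tx_i)\Big)\Big|^2dW(u,t).
$$

The infimum runs over $\nu_1,\dots,\nu_{\bar K}\in\mathcal M$ and over a separate probability vector $(\omega_{ij})_j$ for every date $i$.

**Proposition 3.** *Let $a\in(0,1)$.*

*(i) Suppose that Assumption A.1 and $H_0$ hold, with $K\le\bar K$ and all $\mu_k\in\mathcal M$. Then $\mathsf P(\mathsf{CF}_n>8\log(2/a))\le a$ for every $n$.*

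*(ii) Suppose that Assumptions A–C hold and $H_0$ fails. Then $\mathsf P(\mathsf{CF}_n>\delta n)\to1$ for some $\delta>0$.*

The test is thus consistent, although the null model is allowed to choose the regime of each observation after seeing the data.

### 4.2 Granger Causality in Each Regime

We now estimate the curves, taking $K$ as known. Let $\Theta(L)$ consist of the $K$-tuples $b=(b_1,\dots,b_K)$ of differentiable maps $[0,1]\to\mathbb R^m$ with the following properties:

- $|b_k|\le L$, $|\dot b_k|\le L$, and $\dot b_k$ is $L$-Lipschitz;
- $x'\dot b_k\ge1/L$ for all $x\in\mathcal X$;
- $|b_j(t)-b_k(\tau)|\ge1/L$ for all $t,\tau$ and all $j\neq k$.

We write $\Theta=\Theta(L)$.

**Assumption D.**

**D.1** The set $\mathcal X$ is bounded, and $\beta\in\Theta(L')$ for some $L'<L$.

**D.2** The densities $p_k$ are bounded, and $\Delta_n:=\max_k\sup_B|P_{n,k}(B)-P_k(B)|=o_p(n^{-1/4})$. Here $B$ ranges over intersections of a coordinate box with an open or closed half-space.

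Under D.1, the conditional densities are bounded above and away from zero at all quantile levels, so $y_i$ is bounded. The sets in D.2 form a Vapnik–Chervonenkis class. Suppose, for example, that the sample splits at finitely many fixed fractions into stretches on which $(x_i,s_i)$ is stationary and geometrically $\beta$-mixing. Then $\Delta_n=O_p(n^{-1/2})$ (Arcones and Yu, 1994).

We remove the regime indicator by projection, as in the functional differencing of Bonhomme (2012). Let $J$ be a compact interval whose interior contains all values $x'b_k(\tau)$ with $b\in\Theta$, and let $\langle\cdot,\cdot\rangle$ be the inner product of $L^2(J)$. For given $(x,b)$, put $e_k=F_{b_k}(\cdot|x)-F_{b_1}(\cdot|x)$ for $2\le k\le K$. Let $\mathsf G$ be the Gram matrix of these functions, $\mathsf G^{\rm adj}$ its adjugate and $D(x,b)$ its determinant. Define

$$
R_{x,b}\,g=D(x,b)\,g-\sum_{k,l\ge2}e_k\,\mathsf G^{\rm adj}_{kl}\,\langle e_l,g\rangle,\qquad
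r_i(\cdot,b)=R_{x_i,b}\big(1\{y_i\le\cdot\}-F_{b_1}(\cdot|x_i)\big).
$$

Since $R_{x,b}e_k=0$, the residual $r_i(\cdot,\beta)$ has conditional mean zero whichever regime is in force.

For a function $g$ on $J$, let $\Psi_{x,b}\,g$ have the $K+1$ components

$$
\tau\mapsto x\,g(x'b_k(\tau)),\quad k=1,\dots,K,\qquad\text{and}\qquad (u,y)\mapsto e^{u'x}g(y).
$$

It belongs to the Hilbert space $\mathcal H=\mathcal L\oplus L^2([0,1]^m\times J)$, where $\mathcal L=L^2([0,1];\mathbb R^m)^K$. Set

$$
\xi_i(b)=\Psi_{x_i,b}\,r_i(\cdot,b),\qquad S_n(b)=n^{-1/2}\sum_{i=1}^n\xi_i(b),\qquad \mathsf{LM}(b)=\|S_n(b)\|^2 .
$$

For $K=1$ we take $D=1$. The first component of $S_n$ is then the usual quantile regression subgradient, on which the tests of Mayer et al. (2024) are built. The last component uses the instruments of Bierens (1990) and secures global identification. Relabelling $b$ transforms $(e_k)$ by a matrix of determinant $\pm1$, so it changes neither $D$, $R$ nor $\mathsf{LM}$.

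Let $M$ be the supremum of $\|\xi_i(b)\|$ over $b\in\Theta$, $x_i\in\mathcal X$ and $y_i\in J$, which is a known finite constant. Let $\hat\beta$ minimise $\mathsf{LM}$ over $\Theta$, and put

$$
\mathcal C_n=\{b\in\Theta:\ \mathsf{LM}(b)\le2M^2\log(2/a)\}.
$$

Each $b$ is labelled so as to be closest to $\beta$ in the norm of $\mathcal L$.

**Proposition 4.**

*(i) Under Assumptions A.1 and D.1, $\mathsf P(\beta\in\mathcal C_n)\ge1-a$ for every $n$.*

*(ii) Under Assumptions A, C and D, $\sup_{b\in\mathcal C_n}\|b-\beta\|=O_p(n^{-1/2})$. Moreover, $\sqrt n(\hat\beta-\beta)$ converges weakly in $\mathcal L$ to a centred Gaussian element.*

This is the rate of ordinary quantile regression with observed regimes. The weights $\pi_k$ are never estimated and need not be continuous. Any property shared by all members of $\mathcal C_n$ may be asserted, such as "exactly one regime has a positive effect on average over the lower tail". All such assertions hold simultaneously with probability at least $1-a$.

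### 4.3 Dating the Regimes

Information about timing can be recovered afterwards. At $(x_i,b)$ define

$$
\kappa_{ik}(b)=\sum_{l\ge2}\mathsf G^{\rm adj}_{kl}\big\langle e_l,\,1\{y_i\le\cdot\}-F_{b_1}(\cdot|x_i)\big\rangle\quad(k\ge2),\qquad \kappa_{i1}=D-\sum_{k\ge2}\kappa_{ik}.
$$

**Corollary 2.** *Under Assumptions A, C and D, with $I$ ranging over all non-empty intervals of $\{1,\dots,n\}$,*

$$
\max_k\max_I\ \frac{\big|\sum_{i\in I}\big(\kappa_{ik}(\hat\beta)-D(x_i,\hat\beta)1\{s_i=k\}\big)\big|}{\sqrt{|I|\log n}}=O_p(1).
$$

The $D$-weighted share of each regime is thus estimated consistently, and simultaneously, on all windows that are much longer than $\log n$ and on which the average of $D$ stays away from zero. The weight $D$ vanishes where the conditional distributions of the regimes are affinely dependent.

## 5 Conclusion

With finitely many light-tailed regimes and no polynomial pieces, linearity of the conditional quantiles separates Granger causality from instability. No model of the switching process is needed. For smooth, bounded and disjoint curves, and under an equidistribution condition, not observing the regime leaves the rate of estimation unchanged.

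Several limits remain. We use linearity at all quantile levels, and we exclude continuous drift in the coefficients. The root-$n$ result is proved only for bounded outcomes. The finite-sample critical values are conservative, the criteria are not convex, and we have not studied numerical performance. Rates for unbounded outcomes and sharper critical values are natural next steps.

## Appendix A: Proofs

Two facts are used repeatedly.

First, let $b$ be a regime and $x\in\mathcal X$. The cone generated by $\mathcal X$ contains a closed ball of some radius $\rho>0$ around $x$. For $d=b(\tau)-b(t)$ with $\tau>t$, we therefore have $(x-\rho d/|d|)'d\ge0$, that is, $x'd\ge\rho|d|$. Consequently,

$$
v\mapsto x'v\ \text{ is a homeomorphism of } C_b \text{ onto a non-degenerate closed interval.} \tag{A.1}
$$

In particular, $C_b$ is connected, and a finite signed measure on $C_b$ is determined by its projection.

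Second, let $\xi_i$ be martingale differences in a separable Hilbert space with $\|\xi_i\|\le M$. By Pinelis (1994, Theorem 3.5),

$$
\mathsf P\Big(\Big\|n^{-1/2}\sum_{i\le n}\xi_i\Big\|\ge t\Big)\le2\exp\big(-t^2/(2M^2)\big). \tag{A.2}
$$

Call a Schwartz distribution $\nu$ on $\mathbb R^m$ *admissible* if it is a finite sum of partial derivatives, of order zero or more, of finite signed measures with an exponential moment. Then $\hat\nu$ is real-analytic on $\mathbb R^m$. Its projection $\nu^x$ is the distribution on $\mathbb R$ with Fourier transform $t\mapsto\hat\nu(tx)$.

**Lemma A.1.** *Let $\nu_1,\dots,\nu_N$ be admissible. There is a Lebesgue null set $Z\subset\mathbb A$ with the following property. If $x\in\mathbb A\setminus Z$ and $\sum_lc_l\nu_l^x=0$ for real numbers $c_l$, then there are homogeneous polynomials $Q_l$ of a common degree $q$, some possibly zero, such that*

$$
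Q_l(x)=c_l\quad\text{for all }l,\qquad\text{and}\qquad\sum_lQ_l(\partial)\,\nu_l=0\quad\text{on }\mathbb R^m.
$$

**Proof.** For $j\ge0$, let $a_{jl}(u)$ be the value of $\nu_l$ on the function $v\mapsto(u'v)^j$. This is a homogeneous polynomial of degree $j$ in $u$.

Consider the matrix $(a_{jl})$ of polynomials restricted to $\mathbb A$. It has infinitely many rows and $N$ columns. Let $\rho$ be the largest order of a minor that does not vanish identically. Fix such a minor $d$, with $d=1$ if $\rho=0$, and put $Z=\{d=0\}$.

For each of the $N-\rho$ columns outside this minor, Cramer's rule gives a vector of polynomials with entry $d$ in that column and zero in the other outside columns. Its product with any row is, up to sign, a minor of order $\rho+1$ or a determinant with a repeated row. This product therefore vanishes identically. At $x\notin Z$, the $N-\rho$ vectors are linearly independent and $(a_{jl}(x))$ has rank $\rho$, so they span its kernel.

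If $\sum_lc_l\nu_l^x=0$, then $(c_l)$ lies in this kernel. A constant linear combination of the polynomial vectors therefore gives polynomials $Q_l$ on $\mathbb A$ with $Q_l(x)=c_l$ and $\sum_lQ_la_{jl}=0$ for all $j$. Homogenise the $Q_l$ to a common degree $q$ using the last coordinate. The identities then hold on all of $\mathbb R^m$.

Near the origin, $\hat\nu_l(u)=\sum_j\mathrm i^ja_{jl}(u)/j!$. Hence $\sum_lQ_l\hat\nu_l$ vanishes near the origin, and by analyticity it vanishes everywhere. Up to the factor $(-\mathrm i)^q$, it is the Fourier transform of $\sum_lQ_l(\partial)\nu_l$. $\square$

**Lemma A.2.** *In the setting of Lemma A.1, let $x\in\mathcal X\setminus Z$ and $\sum_lc_l\nu_l^x=0$.*

*(a) If $\bigcup_{l\in S}\operatorname{supp}\nu_l$ and $\bigcup_{l\notin S}\operatorname{supp}\nu_l$ are disjoint, then $\sum_{l\in S}c_l\nu_l^x=0$.*

*(b) Let the $\nu_l$ be measures, let $C$ be the curve of a regime, and let $O$ be an open set with $O\cap\operatorname{supp}\nu_l\subset C$ for all $l$. Then $\sum_lc_l(\nu_l|_O)^x$ has a polynomial density on every open interval $I\subset\{x'v:v\in C\cap O\}$.*

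**Proof.** (a) The distributions $\sum_{l\in S}Q_l(\partial)\nu_l$ and $\sum_{l\notin S}Q_l(\partial)\nu_l$ have disjoint supports and add up to zero. Both therefore vanish. Evaluating the Fourier transform of the first at $tx$ gives $t^q\sum_{l\in S}c_l\hat\nu_l(tx)=0$ for all $t$.

(b) Let $\varphi\in C_c^\infty(I)$. By (A.1), the set $\{v\in C:x'v\in\operatorname{supp}\varphi\}$ is a compact subset of $O$. Choose $\chi\in C_c^\infty(O)$ equal to one near this set, and put $\psi(v)=\chi(v)\varphi(x'v)$.

Near every point of $C\cap O$ we have $\psi(v)=\varphi(x'v)$. At these points, $Q_l(\partial)\psi(v)=c_l\varphi^{(q)}(x'v)$. Applying $\sum_lQ_l(\partial)\nu_l=0$ to $\psi$ gives

$$
\sum_lc_l\int_O\varphi^{(q)}(x'v)\,\nu_l(dv)=0.
$$

So the $q$-th derivative of $\sum_lc_l(\nu_l|_O)^x$ vanishes on $I$. $\square$

**Proof of Proposition 1.** Apply Lemma A.1 to the list of all $\mu_k$ and $\tilde\mu_j$. Call $x\in\mathcal X\setminus Z$ *good* if (3) and the condition in Assumption C hold at $x$. Since $P$ is absolutely continuous, $P$-almost every $x$ is good. Hence, for each $k$, some good $x$ has $\pi_k(x)>0$.

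(i) Suppose that some point of $\bigcup_kC_k$ lies outside the closed set $\tilde\Gamma=\bigcup_j\operatorname{supp}\tilde\mu_j$. Among such points, choose one that lies on the smallest number of curves, and let $S$ index those curves. Take a ball $O$ around it that misses $\tilde\Gamma$ and every $C_k$ with $k\notin S$.

By minimality, each point of $O\cap\bigcup_kC_k$ lies on all the curves in $S$. The set $C_k\cap O$ is thus the same for all $k\in S$. Take a good $x$ with $\sum_{k\in S}\pi_k(x)>0$. By (A.1), the projection of this common set contains an open interval $I$, and $(\mu_k|_O)^x=\mu_k^x$ on $I$ for $k\in S$. All other measures in the list vanish on $O$.

Lemma A.2(b) now shows that $\sum_{k\in S}\pi_k(x)F_k(\cdot|x)$ is a polynomial on $I$. This contradicts Assumption C.

(ii) Fix a good $x$. The curve of an analytic regime $b$ is traced by the analytic map $y\mapsto b(F_b(y|x))$, $y\in\mathbb R$, which inverts the projection. Two such curves are therefore either equal or meet in a discrete set.

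Let $C$ be one of the curves in the two lists. Choose a ball $O$ that meets $C$ and no curve different from $C$. By Lemma A.2(b), the function

$$
\sum_{k:\,C_k=C}\pi_k(x)F_k(\cdot|x)-\sum_{j:\,\tilde C_j=C}\tilde\pi_j(x)\tilde F_j(\cdot|x)
$$

is a polynomial on an interval. It is analytic and bounded on $\mathbb R$ and tends to zero at $-\infty$, so it vanishes. By (A.1), the corresponding signed measure on $C$ vanishes too. Summing over the distinct curves gives the claim.

(iii) By (i) and connectedness, each $C_k$ lies in exactly one of the disjoint closed sets $\tilde C_j$, say for $j=j(k)$. Lemma A.2(a) and (A.1) give, for every $j$ and every good $x$,

$$
\tilde\pi_j(x)\,\tilde\mu_j=\sum_{l:\,j(l)=j}\pi_l(x)\,\mu_l. \tag{A.3}
$$

Take $j=j(k)$ and a good $x$ with $\pi_k(x)>0$. Comparing supports shows that the connected set $\tilde C_j$ is a finite union of disjoint closed curves $C_l$, one of which is $C_k$. Hence $\tilde C_j=C_k$, and $k$ is the only index in the sum.

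Comparing total masses in (A.3) gives $\tilde\pi_j=\pi_k$ at every good $x$, and then $\tilde\mu_j=\mu_k$. The quantile functions $x'\tilde\beta_j$ and $x'\beta_k$ thus agree for all $x\in\mathcal X$, so $\tilde\beta_j=\beta_k$. For the remaining $j$, the sum in (A.3) is empty and $\tilde\pi_j=0$. $\square$

**Proof of Corollary 1.** Apply Proposition 1(i) in both directions, and note that $H_0$ means $\bigcup_kC_k\subset\{\gamma=0\}$. The last claim is Proposition 1(ii). $\square$

**Proof of Proposition 2.** (i) The construction is an elementary instance of Abel's theorem on sums over the intersections of a line with an algebraic curve (see Griffiths, 1976).

Let $G$ be the distribution function with density proportional to $\cos^{2r}\theta$ on $(-\pi/2,\pi/2)$. Then $G(\theta)=\tfrac12+\theta/\pi+\sum_{j=1}^rg_j\sin(2j\theta)$ for some constants $g_j$. With $\theta=G^{-1}(\tau)$, define two regimes by

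$$
x'\beta_\pm(\tau)=\frac{\sin\theta\pm z}{\cos\theta},\qquad|z|\le\tfrac12 .
$$

The derivative in $\theta$ is $(1\pm z\sin\theta)/\cos^2\theta>0$. Both regimes are analytic and causal, and their coefficients have finite $r$-th moments. At $y=x'\beta_\pm(\tau)$ we have $1+y^2=(1\pm2z\sin\theta+z^2)/\cos^2\theta$. Their conditional densities are therefore bounded above and below by constant multiples of $(1+y^2)^{-r-1}$.

Write $y=\tan\omega$ with $|\omega|<\pi/2$. The equation $y=x'\beta_\pm(\tau)$ reads $\sin(\omega-\theta)=\pm z\cos\omega$. By continuity in $z$, its solution is $\theta=\omega\mp\eta$ with $\eta=\arcsin(z\cos\omega)$. With equal weights, (2) becomes

$$
F(y|x)=\tfrac12+\omega/\pi+\sum_{j=1}^rg_j\sin(2j\omega)\cos(2j\eta).
$$

Now $\cos(2j\eta)$ is a polynomial of degree $j$ in $z^2\cos^2\omega$. The density thus has the form $f(y|x)=f_0(y)+\sum_{j=1}^rz^{2j}h_j(y)$.

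By interpolation, each $h_j$ is a linear combination of the densities $f(\cdot|x)$ at $r+1$ fixed values of $z^2$. Hence $h_j$ is analytic and $|h_j|\le cf_0$. It also integrates to zero, because every $f(\cdot|x)$ integrates to one. For small $\epsilon>0$, the functions $f_0+\epsilon h_j$ are positive analytic densities with finite $r$-th moments, and

$$
f(\cdot|x)=\Big(1-\sum_{j=1}^r\frac{z^{2j}}\epsilon\Big)f_0+\sum_{j=1}^r\frac{z^{2j}}\epsilon\,(f_0+\epsilon h_j).
$$

For small $|z|$, this is a mixture of $r+1$ regimes that do not depend on $z$.

(ii) For $|z|<\tfrac12$, take the uniform laws on $[0,\tfrac12+z]$ and $[\tfrac12+z,1]$, with weights $\tfrac12+z$ and $\tfrac12-z$. Their quantiles are linear in $z$, and the mixture is uniform on $[0,1]$. $\square$

**Proof of Proposition 3.** (i) Choose $\nu_j=\mu_j$ for $j\le K$ and $\omega_{ij}=1\{s_i=j\}$. The summands are then martingale differences in $L^2(W)$ of norm at most 2, and (A.2) applies.

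(ii) Let $\phi(u,t)=\sum_k\int e^{\mathrm iu'x}\hat\mu_k(tx)\,dP_k(x)$. By (A.2) and Assumption A, the empirical characteristic function of $(x_i,y_i)$ converges to $\phi$ in $L^2(W)$, in probability.

We claim that there are $\delta_0>0$ and a weak neighbourhood $\mathcal U$ of $P$ with the following property. Whenever $\nu_j\in\mathcal M$ and $\tilde P_j$ are non-negative measures with $\sum_{j\le\bar K}\tilde P_j\in\mathcal U$,

$$
\Big\|\phi-\sum_{j\le\bar K}\int e^{\mathrm iu'x}\hat\nu_j(tx)\,d\tilde P_j(x)\Big\|_{L^2(W)}\ge\delta_0 .
$$

Otherwise the distance tends to zero along a sequence with $\sum_j\tilde P_j\Rightarrow P$. The measures $\tilde P_j$ are then tight, and $\mathcal M$ is weakly compact. Pass to a subsequence along which all $\tilde P_j$ and $\nu_j$ converge. The product measures converge as well, so by dominated convergence the distance is zero at the limit.

The limits $\tilde P_j$ sum to $P$. Hence (3) holds with $\tilde\mu_j=\nu_j$ and $\tilde\pi_j=d\tilde P_j/dP$. Proposition 1(i) then implies $H_0$, a contradiction.

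Finally, apply the claim to $\tilde P_j=n^{-1}\sum_i\omega_{ij}\delta_{x_i}$. The sum of these measures does not depend on $\omega$, and it lies in $\mathcal U$ with probability tending to one. The result follows with $\delta=\delta_0^2/4$. $\square$

**Proof of Proposition 4.** The $\xi_i(\beta)$ are martingale differences, so part (i) follows from (A.2).

For part (ii), note that $\Theta$ is compact in $C^1$ and that all quantities extend continuously to the closure $\bar{\mathcal X}$. Since $R_{x,b}e_k=0$, the average conditional mean of the $\xi_i(b)$ is

$$
\bar m_n(b)=\sum_j\int\Psi_{x,b}R_{x,b}\big(F_{\beta_j}(\cdot|x)-F_{b_j}(\cdot|x)\big)\,dP_{n,j}(x).
$$

Put $V_n(b)=S_n(b)-\sqrt n\,\bar m_n(b)$. The operators $R_{x,b}$ and $\Psi_{x,b}$ are bounded on $L^2(J)$, uniformly in $(x,b)$.

*Step 1: Fluctuations.* The function $F_{b_k}(y|x)$ is Lipschitz in $y$, and in $b$ for the supremum norm. Hence $r_i(y,b)$ equals $D(x_i,b)1\{y_i\le y\}$ plus a bounded function that is Lipschitz in $(y,b)$, and $D$ is Lipschitz in $b$. Moreover,

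$$
\int_0^1\big|1\{y_i\le x_i'b_k(\tau)\}-1\{y_i\le x_i'\tilde b_k(\tau)\}\big|\,d\tau=\big|F_{b_k}(y_i|x_i)-F_{\tilde b_k}(y_i|x_i)\big|.
$$

It follows that $\|\xi_i(b)-\xi_i(\tilde b)\|\le c\|b-\tilde b\|_\infty^{1/2}$. By (A.2), $V_n$ has sub-Gaussian increments for the metric $\|b-\tilde b\|_\infty^{1/2}$, uniformly in $n$.

The $\epsilon$-entropy of $\Theta$ in the supremum norm is $O(\epsilon^{-1/2})$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). In the new metric it is $O(\epsilon^{-1})$, whose square root is integrable at zero. The chaining bound (ibid., Corollary 2.2.8) holds with norms in place of absolute values, with the same proof. It gives

$$
\sup_\Theta\|V_n\|=O_p(1),\qquad V_n(b_n)=S_n(\beta)+o_p(1)\ \text{ whenever }\|b_n-\beta\|_\infty\to_p0. \tag{A.4}
$$

*Step 2: Consistency.* Define $\bar m$ like $\bar m_n$, with $P_j$ in place of $P_{n,j}$. The integrand is uniformly continuous on $\bar{\mathcal X}\times\Theta$. Approximating it by functions that are constant in $x$ on small boxes shows that $\bar m_n\to\bar m$ uniformly, in probability.

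For each $b\in\Theta$, we have $D(x,b)>0$ for almost every $x$. Indeed, $D(x,b)=0$ gives a non-trivial linear relation among the $\mu_{b_k}^x$. The curves are disjoint, so Lemma A.2(a) excludes this outside a null set.

Suppose that $\bar m(b)=0$. By uniqueness of Laplace transforms, the last component gives $R_{x,b}(F(\cdot|x)-F_{b_1}(\cdot|x))=0$ for $P$-almost every $x$. As $D>0$, the function $F(\cdot|x)$ is a linear combination of the $F_{b_k}(\cdot|x)$. By Proposition 1(iii), $b$ is a relabelling of $\beta$.

By compactness and (A.4), any random $b_n\in\Theta$ with $\mathsf{LM}(b_n)=O_p(1)$ therefore converges to $\beta$ in $C^1$, in probability, after relabelling.

*Step 3: Linearisation.* Let $h=b-\beta$. In this step, orders refer to $b\to\beta$ within $\Theta$ and are uniform in $x$. Since $\dot h$ is $2L$-Lipschitz, the interpolation inequalities $\|\dot h\|^2\le c\|h\|(\|h\|+\|\ddot h\|)$ and $\|h\|_\infty^2\le\|h\|^2+2\|h\|\|\dot h\|$ give

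$$
\|\dot h\|\le c\|h\|^{1/2},\qquad\|h\|_\infty\le c\|h\|^{3/4},\qquad\|h\|_\infty^{3/2}=o(\|h\|). \tag{A.5}
$$

Define $(\Lambda_{x,j}h)(y)=x'h_j(t)/x'\dot\beta_j(t)$ if $y=x'\beta_j(t)$ with $0<t<1$, and zero otherwise. Let $g=F_{\beta_j}(\cdot|x)-F_{b_j}(\cdot|x)$. Let $E$ be the symmetric difference of the supports of these two distributions. It consists of at most two intervals of length $O(\|h\|_\infty)$. There are three cases.

- If $y$ lies in both supports, write $y=x'\beta_j(t)=x'b_j(\tilde t)$. By the mean value theorem, $g(y)=t-\tilde t=x'h_j(t)/x'\dot b_j(t^*)$ with $|t^*-t|\le c\|h\|_\infty$. Thus $g(y)=(1+o(1))(\Lambda_{x,j}h)(y)$.
- On $E$, both $g$ and $\Lambda_{x,j}h$ are $O(\|h\|_\infty)$.
- Elsewhere, both vanish.

By (A.5), we obtain in $L^2(J)$

$$
\|g-\Lambda_{x,j}h\|=o(\|h\|),\qquad\|g\|=O(\|h\|). \tag{A.6}
$$

Next, $g$ is Lipschitz with a bounded constant, and its derivative is $o(1)$ outside $E$. Hence $g(x'b_k(\tau))-g(x'\beta_k(\tau))$ is $o(1)|h_k(\tau)|$, except on a set of $\tau$ of measure $O(\|h\|_\infty)$, where it is $O(\|h\|_\infty)$. Its $L^2$ norm is therefore $o(\|h\|)$.

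The function $R_{x,\beta}g-D(x,\beta)g$ has Lipschitz constant $O(\|g\|)$, and $R_{x,b}-R_{x,\beta}$ has operator norm $O(\|h\|_\infty)$. Replacing $\Psi_{x,b}R_{x,b}g$ by $\Psi_{x,\beta}R_{x,\beta}g$ thus costs $o(\|h\|)$. Together with (A.6), this yields

$$
\bar m_n(b)=A_nh+o(\|h\|),\qquad A_nh=\sum_j\int\Psi_{x,\beta}R_{x,\beta}\Lambda_{x,j}h\ dP_{n,j}(x).
$$

Let $A:\mathcal L\to\mathcal H$ be the bounded operator obtained by putting $P_j$ in place of $P_{n,j}$.

*Step 4: Replacing $A_n$ by $A$.* Expand $R_{x,\beta}$ and use $\langle e_l,\Lambda_{x,j}h\rangle=\int_0^1e_l(x'\beta_j(t))\,x'h_j(t)\,dt$. Each component of $Ah$ is then a finite sum of terms of three kinds.

1. Component $k\le K$ contains $\mathsf H_k(\tau)h_k(\tau)$, where
$$\mathsf H_k(\tau)=\int \frac{D(x,\beta)\,xx'}{x'\dot\beta_k(\tau)}\,dP_k(x).$$
2. There are integral operators in $h_j$ whose kernels are $P_j$-integrals of continuous functions.
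3. There are terms
$$\zeta\mapsto\int\vartheta(x,\zeta)\,\tilde h_j(\varphi(x,\zeta))\,dP_j(x),\qquad\varphi(x,\zeta)=F_j(x'v(\zeta)\,|\,x).$$
Here $\vartheta$ is continuous, and $\tilde h_j$ equals $h_j$ on $(0,1)$ and zero at the endpoints. In component $k\le K$, we have $j\ne k$, $\zeta=\tau$ and $v(\zeta)=\beta_k(\tau)$. In the last component, $\zeta=(u,y)$ and $v(\zeta)=(0,\dots,0,y)'$.

Consider the third kind, and fix $\epsilon>0$. Approximate $\vartheta$ within $\epsilon$ by a function that is constant in $x$ on each of $N_\epsilon$ boxes. For every $x$, a change of variables gives $\|\tilde h_j(\varphi(x,\cdot))\|\le c\|h\|$. The approximation therefore costs at most $c\epsilon\|h\|$, under both $P_j$ and $P_{n,j}$. Furthermore,

$$
\tilde h_j(\varphi)=h_j(0)1\{\varphi>0\}+\int_0^1\dot h_j(t)1\{\varphi>t\}\,dt-h_j(1)1\{\varphi=1\}.
$$

As sets of $x$, both $\{\varphi>t\}=\{x'v>x'\beta_j(t)\}$ for $t<1$ and $\{\varphi=1\}=\{x'v\ge x'\beta_j(1)\}$ are half-spaces. By (A.5), the integral of $\tilde h_j(\varphi)$ over a box against $P_{n,j}-P_j$ is thus bounded by $c\Delta_n\|h\|^{1/2}$.

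For the first two kinds, the box approximation applies directly to the continuous integrands. Altogether,

$$
\|(A_n-A)h\|\le c\epsilon\|h\|+cN_\epsilon\Delta_n\|h\|^{1/2}.
$$

Now use Assumption D.2 and $n^{-1/4}\|h\|^{1/2}\le n^{-1/2}+\|h\|$. For any consistent $b_n=\beta+h_n\in\Theta$, we get

$$
\bar m_n(b_n)=Ah_n+o_p\big(\|h_n\|+n^{-1/2}\big). \tag{A.7}
$$

*Step 5: $A$ is injective.* Let $h\in\mathcal L$ and $Ah=0$. As in Step 2, the last component shows that, for $P$-almost every $x$,

$$
\sum_j\pi_j(x)\Lambda_{x,j}h=\sum_kc_k(x)F_k(\cdot|x),\qquad\sum_kc_k(x)=0.
$$

This holds almost everywhere on $J$, and both sides vanish outside $J$.

Define $\nu_j$ by $\nu_j(\psi)=-\int_0^1\nabla\psi(\beta_j(t))'h_j(t)\,dt$. This distribution is admissible and supported in $C_j$, and $\nu_j^x$ is the derivative of $\Lambda_{x,j}h$. Differentiating in $y$ gives $\sum_j\pi_j(x)\nu_j^x=\sum_kc_k(x)\mu_k^x$.

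The curves are disjoint, so Lemma A.2(a) gives $\pi_k(x)\nu_k^x=c_k(x)\mu_k^x$ for each $k$ and $P$-almost every $x$. The left side has total mass zero, so $c_k(x)=0$. Then $\pi_k(x)\Lambda_{x,k}h$ is constant and compactly supported, hence zero. It follows that $x'h_k=0$ in $L^2[0,1]$ for a set of $x$ of positive Lebesgue measure. Such a set spans $\mathbb R^m$, so $h_k=0$.

*Step 6: $A$ is bounded below.* We show that the first $K$ components of $A$ form a compact perturbation of an invertible operator. Related closed-range results for sums of plane waves go back to Petersen et al. (1979).

The matrices $\mathsf H_k(\tau)$ are positive definite uniformly in $\tau$, because $D(\cdot,\beta)>0$ almost everywhere and $P_k\ne0$ has a density. Terms of the second kind are Hilbert–Schmidt operators.

For a term of the third kind in component $k\le K$, and $0<t<t+\delta<1$,

$$
\{x:t<\varphi(x,\tau)\le t+\delta\}\subset\{x:|x'(\beta_k(\tau)-\beta_j(t))|\le c\delta\}.
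$$

The vector $\beta_k(\tau)-\beta_j(t)$ has length at least $1/L$. Either its slope part is bounded away from zero, and the right side is a slab of width $O(\delta)$, or its intercept dominates, and the right side misses $\mathcal X$ for small $\delta$. In both cases its $P_j$-measure is at most $c\delta$.

So $\varphi(\cdot,\tau)$ has a density on $(0,1)$ under $P_j$ that is bounded uniformly in $\tau$. For each $\tau$, the term is therefore a linear functional of $h_j\in L^2$, with norm bounded uniformly in $\tau$. By dominated convergence, the term maps weakly null sequences to norm null sequences. It is thus a compact operator.

Suppose now that $\|h^{(l)}\|=1$ and $Ah^{(l)}\to0$. By Step 5, every weak limit point is zero, so $h^{(l)}\to0$ weakly. The compact terms then tend to zero, and hence $\mathsf H_kh_k^{(l)}\to0$ for all $k$. This contradicts $\|h^{(l)}\|=1$. Therefore $\|Ah\|\ge c\|h\|$ on $\mathcal L$.

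*Step 7: Rate and limit law.* Let $b_n=\beta+h_n\in\Theta$ satisfy $\mathsf{LM}(b_n)=O_p(1)$. By Step 2, (A.4) and (A.7),

$$
S_n(b_n)=S_n(\beta)+A\sqrt n\,h_n+o_p\big(1+\sqrt n\|h_n\|\big). \tag{A.8}
$$

Step 6 then gives $\sqrt n\|h_n\|=O_p(1)$. This applies to $\hat\beta$. It also applies to a member of $\mathcal C_n\cup\{\beta\}$ farthest from $\beta$, which proves the bound on the radius.

The $\xi_i(\beta)$ are bounded, and their conditional second moments are continuous functions of $x_i$ for each value of $s_i$. By Assumption A.2, their averaged conditional covariances converge in probability, in every pair of directions and in trace. The martingale central limit theorem gives convergence of the finite-dimensional projections of $S_n(\beta)$. Convergence of the traces, with bounded convergence, gives tightness. Hence $S_n(\beta)\Rightarrow\mathcal Z$, a centred Gaussian element of $\mathcal H$.

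We finish with the usual minimum distance argument (Millar, 1984). Put $\eta_n=-(A^*A)^{-1}A^*S_n(\beta)$. For every $\eta\in\mathcal L$,

$$
\|S_n(\beta)+A\eta\|^2=\|S_n(\beta)+A\eta_n\|^2+\|A(\eta-\eta_n)\|^2 .
$$

Fix $\epsilon>0$. By tightness, there is a finite set of smooth functions such that, with probability at least $1-\epsilon$, one of them, say $\eta$, lies within $\epsilon$ of $\eta_n$. By Assumption D.1, $\beta+\eta/\sqrt n\in\Theta$ for large $n$. The expansion (A.8) holds at this point too, by (A.4) and (A.7).

Since $\mathsf{LM}(\hat\beta)\le\mathsf{LM}(\beta+\eta/\sqrt n)$, on this event we have

$$
\big\|A\big(\sqrt n(\hat\beta-\beta)-\eta_n\big)\big\|^2\le\|A\|^2\epsilon^2+o_p(1).
$$

As $\epsilon$ is arbitrary and $A$ is bounded below,

$$
\sqrt n(\hat\beta-\beta)=\eta_n+o_p(1)\ \Rightarrow\ -(A^*A)^{-1}A^*\mathcal Z.\qquad\square
$$

**Proof of Corollary 2.** Since $\mathsf G^{\rm adj}\mathsf G$ is $D$ times the identity, the variables $\kappa_{ik}(\beta)-D(x_i,\beta)1\{s_i=k\}$ are bounded martingale differences. Inequality (A.2) and a union bound over at most $n^2$ intervals prove the claim with $\beta$ in place of $\hat\beta$.

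Both $\kappa_{ik}$ and $D$ are polynomials in bounded inner products of $L^2(J)$. By (A.6) and Proposition 4, replacing $\beta$ by $\hat\beta$ changes each summand by $O_p(n^{-1/2})$, uniformly in $i$. The claim follows from $|I|/\sqrt n\le\sqrt{|I|}$. $\square$
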